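# GESPAR on the True Support: Aliasing Removes Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**—The GESPAR algorithm for sparse phase retrieval repeatedly fits Fourier intensities by least squares on a fixed support. We ask whether this fit can have a wrong local minimum when the support is the correct one. For a random real signal of length $n$, observed through an $N$ point DFT, the answer changes at oversampling factor two. If $N$ is prime and $n\le N\le(2-\gamma)n$, then with high probability the signal and its negative are the only second-order stationary points, for sparsity up to $n^{1-\gamma}$. If $N\ge 2n-1$, then spurious strict local minima exist once the sparsity exceeds an explicit multiple of $n^{3/4}$. They are close to single spikes at the two ends of the support, and the exponent $3/4$ is sharp for minima of this kind. The proofs rest on a result of separate interest: on a sparse random support, every signal with a nearly flat spectrum is nearly a spike.

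## I. Introduction

In optics and crystallography one often measures only the Fourier magnitude of a signal. Sparsity is a common way to compensate for the missing phase. The GESPAR method of Shechtman, Beck and Eldar [1] exploits it by a local search over supports. Each candidate support is scored by running a damped Gauss–Newton (DGN) method on a quartic objective, and [1, Theorem 1] gives conditions under which the limit points of DGN are stationary. This leaves open what those points are. If the correct support carries a poor local minimum, then the search may visit that support and discard it.

Related guarantees fall into two groups. The first concerns Fourier measurements on random supports of size $s$. Jaganathan, Oymak and Hassibi [2] prove recovery from the autocorrelation by semidefinite programming for $s=O(n^{1/2-\epsilon})$, and their guarantee for a known support has the same range. Zhang and Zhang [3], extending estimates of Ghosh and Rigollet [4], prove generic local stability for $s=O(N^{1-\epsilon})$ and quantitative stability for $s=O(\sqrt N)$. These works do not describe the local minima of the least-squares objective.

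The second group excludes spurious minima in other models: Gaussian measurements [5], [6], overparametrized coded diffraction [7], and univariate sums of squares without a support constraint [8]. The deterministic criterion of [6] does not apply to our problem, because the lower isometry bound that it needs fails at a single spike.

In this paper we analyze the GESPAR objective on the true support at nearly linear sparsity. We show that aliasing of the autocorrelation, which occurs for $N<2n-1$, creates directions of negative curvature that eliminate all spurious minima. Without aliasing these directions are absent at the first and last nonzero entries, and spurious minima form there. These are the two indices that GESPAR fixes in advance, in the set denoted $J_1$ in [1].

Section II sets up the problem. Section III states the results and explains their mechanism. The proofs are given in the appendices.

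## II. Problem Formulation

### A. The Fixed-Support Problem

Indices and frequencies lie in $\mathbb Z_N$. A vector is written in lower case and its DFT in upper case, so that $V(\omega)=\sum_a v_a e^{-2\pi\mathrm i a\omega/N}$. The spike $e_d$ has transform $E_d$. Let $\mu$ be the uniform probability measure on the frequencies. Integrals and norms of functions refer to $\mu$, and $\hat F(a)=\int F\bar E_a$. The Euclidean norm is $\|v\|$.

Let $x$ be a real signal with support $S\subseteq\{0,\dots,n-1\}$, and let $\mathbb R^S$ denote the real vectors supported in $S$. Up to scale, the unweighted problem that DGN solves on $S$ is
$$\min_{z\in\mathbb R^S} f(z),\qquad f(z)=\frac14\int\big(|Z|^2-|X|^2\big)^2 .$$
With $\Pi F=(\hat F(a))_{a\in S}$, the gradient and Hessian are
$$\nabla f(z)=\Pi\big[(|Z|^2-|X|^2)Z\big],\qquad \mathcal H_z(u,v)=\int(2|Z|^2-|X|^2)U\bar V+\int\bar Z^2UV. \tag{1}$$
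Such integrals are real, so their integrands may be conjugated. We call $z$ a *second-order point* if $\nabla f(z)=0$ and $\mathcal H_z\succeq0$. It is *spurious* if $z\ne\pm x$. Every local minimizer is a second-order point.

### B. Signal Model

Fix $0<\gamma<1/4$ and let $n^\gamma\le s\le n^{1-\gamma}$. Each index in $\{0,\dots,n-1\}$ belongs to $S$ independently with probability $p=s/n$. The nonzero entries have independent uniform signs and i.i.d. magnitudes $\alpha_i$. The law of $\alpha_i$ is fixed, is supported in $[\alpha_-,\alpha_+]\subset(0,\infty)$, and has $\mathbb E\alpha_i^2=1$. The signal is then scaled to have $\|x\|=1$. The amplitude distribution in the simulations of [1], uniform on $[-4,-3]\cup[3,4]$, is of this type.

### C. Notation

We put
$$\Delta=p+1/s,\qquad \sigma(z)=\big\||Z|^2-1\big\|_2 .$$
The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The symbols $O$ and $\lesssim$ hide constants, and $\tilde O$ also hides a fixed power of $\log n$. The letter $c$ denotes a positive constant that may change from line to line. Constants depend only on the fixed parameters.

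## III. Stationary Points on the True Support

### A. Oversampling by Less Than Two

**Theorem 1.** *Let $N$ be prime with $n\le N\le(2-\gamma)n$. Then w.h.p. the only second-order points of $f$ are $\pm x$.*

*Proof:* See Appendix D.

Thus any method whose limit points are second-order points, such as the cubically regularized Newton method [9], recovers $\pm x$ on the true support without a special initialization.

### B. Oversampling by Two or More

For $N\ge2n-1$, the value $4f(z)$ is the squared distance between the aperiodic autocorrelations of $z$ and $x$. It does not depend on $N$.

**Theorem 2.** *Let $N\ge2n-1$. There is $c>0$ such that the following statements hold w.h.p.*

*(a) Every spurious second-order point is within $n^{-c}$ of $\pm e_j$ for some $j\in S$ with $\min(j,n-1-j)\le n^{1-c}$. If $s\le n^{1/2+c}$, then there are none.*

*(b) Suppose that*
$$s\ge(1+\gamma)\sqrt{27\alpha_+/4}\;n^{3/4}.$$
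*Then for each $j\in\{\min S,\max S\}$, the function $f$ has a strict local minimizer $z$ with*
$$\|z-e_j\|=\tilde O(\sqrt p),\qquad \langle z,x\rangle=O(\sqrt p),\qquad f(z)=\tfrac14+o(1).$$
*The Jacobian of the measurements has full column rank at $z$.*

*(c) If $s\le n^{3/4-\gamma}$, then no second-order point is within $1/2$ of $\pm e_{\min S}$ or $\pm e_{\max S}$.*

*Proof:* See Appendices D and E.

For the amplitudes used in [1], the constant $\sqrt{27\alpha_+/4}$ is about $2.77$. Note that the rank hypothesis of [1, Theorem 1] holds near the minimizers in (b), so that hypothesis does not exclude them. There is no conflict with the benefit of oversampling reported in [1], which concerns the whole search at $n=64$.

### C. Signals With a Flat Spectrum

A short argument, using the test directions $x$ and $z$ as in [5], [6], shows that a spurious second-order point has $|Z|\approx1$. On an interval there are many such signals, for example Huffman sequences [10]. On a random support there are only the trivial ones.

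**Theorem 3.** *Let $N$ be prime with $n\le N\le8n$. For every $\theta>0$ there is $c>0$ such that w.h.p. every $z\in\mathbb R^S$ with $\sigma(z)\le n^{-\theta}$ is within $n^{-c}$ of $\pm e_j$ for some $j\in S$.*

*Proof:* See Appendix C.

The role of oversampling can now be described informally. Suppose that $S$ contains a pair $j\pm d$ modulo $N$. The perturbation $e_{j+d}-e_{j-d}$ leaves the intensities of the spike $e_j$ unchanged to first order. Many such directions combine with $x$ to give negative curvature. If $N\le(2-\gamma)n$, then wrap-around supplies enough pairs around every $j$ once $s$ is somewhat above $\sqrt n$. For smaller $s$, the entry $x_j$ itself prevents the gradient from vanishing near $e_j$.

If $N\ge2n-1$, then the endpoints of $S$ have no such pairs. After minimizing over the directions orthogonal to $x$, the objective near an endpoint spike is approximately
$$\text{const}-x_j\beta+\tfrac13p\beta^2-\tfrac12\beta^4,$$
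where $\beta$ is the displacement along $x$. This quartic has a local minimum exactly when $|x_j|<\frac4{27}p^{3/2}$. Since $|x_j|$ is of order $s^{-1/2}$, this gives the exponent $3/4$.

## IV. Conclusion

We showed that the inner problem of GESPAR on the true support has no spurious minima up to sparsity $n^{1-\gamma}$, provided that the DFT length is prime and the oversampling factor stays below two. For $n^{3/4}\ll s\le n^{1-\gamma}$, the factor two is sharp.

The results are asymptotic, and they do not cover the support search or the random weights used in [1]. For $N\ge2n-1$ and $s$ between $n^{1/2+c}$ and $n^{3/4-\gamma}$, we excluded spurious points at the two endpoints, but not at other indices close to the ends.

## Appendix A: Basic Estimates

From now on $N$ is prime and $n\le N\le8n$. For Theorem 2 we choose a prime in $(4n,8n]$, which does not change $f$. A probability is called *tiny* if it decays faster than every power of $n$. Besides the inequalities of Hoeffding and Chernoff, we use four standard facts.

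- *Hypercontractivity* [11]. A polynomial of bounded degree in independent signs is at most $\tilde O(1)$ times its root mean square, except with tiny probability.
- *Hanson–Wright* [12]. For a vector $\eta$ of independent signs, $|\eta^TA\eta-\operatorname{tr}A|\lesssim\sqrt\ell\|A\|_F+\ell\|A\|$, except with probability $2e^{-\ell}$.
- *Matrix Chernoff* [13]. If the projection $P$ keeps coordinates independently with probabilities at most $p$, then $\|AP\|^2=\tilde O(p\|A\|^2+\max_i\|Ae_i\|^2)$, except with tiny probability.
- *Restricted isometry* [14], [15, Theorem 12.31]. Draw $m\ge Ck\log^4N$ rows of the DFT matrix independently and uniformly. W.h.p. the resulting matrix satisfies $\|Av\|^2\le2m\|v\|^2$ for all $k$-sparse $v$.

We also use the usual decoupling identity. If $\pi$ gives each label an independent uniform color in $\{1,\dots,m\}$, then
$$\sum_{a_1,\dots,a_m\text{ distinct}}\ \prod_{l}F_{l,a_l}=m^m\,\mathbb E_\pi\prod_l\sum_{a:\pi(a)=l}F_{l,a}. \tag{2}$$
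All quantities below have polynomial bounds in $n$, so a tiny fraction of colorings may be ignored.

Define symmetric matrices $\Xi,\Theta$ on $\mathbb R^S$ by
$$\begin{aligned}\int|X|^2U\bar V&=\langle u,v\rangle+\langle u,x\rangle\langle v,x\rangle+u^T\Xi v,\\ \int\bar X^2UV&=2\langle u,x\rangle\langle v,x\rangle+u^T\Theta v.\end{aligned} \tag{3}$$
Put $q=\Xi x$. Then $\int|X|^4=2+\langle q,x\rangle$, and for $i\in S$,
$$q_i=-x_i^3+\sum_{a_1+a_2-a_3=i,\ a_3\notin\{a_1,a_2\}}x_{a_1}x_{a_2}x_{a_3}. \tag{4}$$
A set $\Omega$ of frequencies is called *large* if $\mu(\Omega^c)=\tilde O(p)$.

**Lemma 1.** *W.h.p. the following hold.*

*(a) $|S|\sim s$, $|x_i|\sim\alpha_i/\sqrt s$ on $S$, and $\|X\|_\infty=\tilde O(1)$. Each of the maps $i\mapsto d+i$ (with $d\neq0$), $i\mapsto d-i$ and $i\mapsto d+2i$ sends $\tilde O(s\Delta)$ elements of $S$ into $S$.*

*(b) For every $v\in\mathbb R^S$, the set $\Omega_v=\{|V|\le\|v\|\log^3n\}$ has $\mu(\Omega_v^c)\le p$. Moreover, $\int_{\Omega^c}|V|^2=\tilde O(p)\|v\|^2$ for every large $\Omega$.*

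*(c) $\|\Xi\|+\|\Theta\|=\tilde O(\sqrt\Delta)$.*

*(d) $\|q\|_\infty+|\langle q,x\rangle|=\tilde O(\sqrt{\Delta/s})=\tilde O(\Delta)$.*

*Proof:* (a) Each map has at most one fixed point. Its other pairs form a graph of degree at most two, which splits into three matchings. Apply Chernoff's inequality to each matching. The other claims follow from the inequalities of Chernoff and Hoeffding. All failure probabilities here are tiny.

(b) Comparing cardinalities, we can couple $S$ to lie w.h.p. inside a sample of $\lceil4pN\rceil$ uniform indices. Restricted isometry and duality give $\int_\Lambda|V|^2\lesssim p\|v\|^2$ whenever $|\Lambda|\le k=\lfloor pN/\log^5n\rfloor$. Hence $|V|$ cannot exceed $\|v\|\log^3n$ at $k$ frequencies. The complement of a large set is a union of $\tilde O(1)$ such sets $\Lambda$.

(c) For $i\ne j$, the entry $\Xi_{ij}$ sums $x_ax_b$ over $a-b=i-j$, and $\Theta_{ij}$ sums it over $a+b=i+j$. In both cases $\{a,b\}=\{i,j\}$ is omitted. The terms in which $a,b,i,j$ are not distinct are $x_ix_{2i-j}$, $x_jx_{2j-i}$ and $x_{(i+j)/2}^2$. By (a), these terms and the diagonals have absolute row and column sums $\tilde O(\Delta)$.

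For the other terms, undo the normalization of $x$, which costs a factor $1+o(1)$ relative to scaling by $s^{-1/2}$. Color the indices as in (2), giving $i,j,a,b$ the colors $1,2,3,4$. For a fixed coloring we obtain $P_1AP_2$, with three independent factors. Here $P_l$ projects on the part of $S$ of color $l$, and $A$ is a circulant or reversed circulant matrix whose symbol is a product of transforms of two parts of $x$. Thus $\|A\|=\tilde O(1)$, and its entries are $\tilde O(\Delta)$ by (a). By Chernoff's inequality, each column of $P_1A$ has squared norm $\tilde O(p+\Delta^2)$. Matrix Chernoff now gives $\|P_1AP_2\|^2=\tilde O(\Delta)$.

(d) By (a), the sum in (4) has $\tilde O(s^2\Delta)$ terms, and $\langle q,x\rangle+\sum x_i^4$ has $\tilde O(s^3\Delta)$ terms. In both sums each monomial in the signs occurs $O(1)$ times. Apply hypercontractivity. $\square$

**Lemma 2.** *If $z_0=x$ or $z_0=e_j$, and $\|z-z_0\|\le n^{-c}$, then $\mathcal H_z\succeq\mathcal H_{z_0}-o(1)I$.*

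*Proof:* We have
$$\mathcal H_z(v,v)=\int\big[|Z|^2|V|^2+2(\operatorname{Re}\bar ZV)^2\big]-\int|X|^2|V|^2 .$$
On $\Omega_{z-z_0}$ the brackets at $z$ and $z_0$ differ by $o(1)|V|^2$. Off this set, the bracket at $z$ is nonnegative, and the bracket at $z_0$ has integral $\tilde O(p)\|v\|^2$. $\square$

## Appendix B: Multilinear Estimates

Define the overlap of two vectors by
$$\kappa(u,v)=\max_{d,\pm}\sum_a|u_a||v_{d\pm a}|.$$
We write $U^*$ for either $U$ or $\bar U$, chosen separately in each factor. Let $\varepsilon\ge p$ be a fixed negative power of $n$. The next proof uses Maurey's empirical method, which is also used in [14].

**Lemma 3.** *W.h.p. the following holds for all $1/\varepsilon\le k\le2N$ and $0\le m\le3$. Let $v,u_1,\dots,u_m\in\mathbb R^S$ have norm $O(1)$ and at most $k$ nonzero entries each. Suppose that $\|v\|_\infty\lesssim k^{-1/2}$, that $\kappa(u_l,v)\le\varepsilon$, and that $|U_l|=\tilde O(1)$ on a large set $\Omega$. Then for every $d$,*
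$$\int_\Omega E_dU_1^*\cdots U_m^*\bar V=\tilde O(\varepsilon^{1/18}).$$

*Proof:* Put $\lambda=\varepsilon^{1/9}$ and $\|F\|_v=\sum_i|v_i||\hat F(i)|$. Note that $\|F\|_v\lesssim\|F\|_2$.

For $u=u_l$, define a random vector $\tilde u$ as follows. Keep the entries larger than $(\lambda k)^{-1/2}$ in modulus. Independently replace each other entry by $u_a/\lambda$ with probability $\lambda$, and by zero otherwise. The expected support size is $O(\lambda k)$. By Hoeffding's inequality, $\|\tilde U-U\|_\infty=\tilde O(1/\lambda)$ except with tiny probability. For any function $F$, Cauchy–Schwarz gives
$$\mathbb E\|(\tilde U-U)^*F\|_v^2\le\frac{\|v\|_1}{\lambda\sqrt{\lambda k}}\sum_{i,a}|v_i||u_a||\hat F(i\mp a)|^2\lesssim\lambda^{-3/2}\varepsilon\|F\|_2^2 .$$

Let $F_0=1_\Omega E_d\prod U_l^*$, and replace its factors one at a time. By Markov's inequality we obtain vectors $\tilde u_l$ with $O(\lambda k)$ nonzero entries and $|\tilde U_l|\le M=\tilde O(1/\lambda)$ on $\Omega$. The total change in $\|\cdot\|_v$ is $O(M^2\lambda^{-3/4}\varepsilon^{1/2})$. Round the entries to multiples of $N^{-3}$, which does not affect these bounds, and set
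$$F_1=E_d\prod_l\tilde U_l^*\,1\{|\tilde U_l|\le M\}.$$
Off $\Omega$ this function has $L^2$ norm $\tilde O(M^3\sqrt p)$. Since $p\le\varepsilon=\lambda^9$, we get $\|F_0-F_1\|_v=\tilde O(\lambda)$.

The function $F_1$ lies in a family of size $\exp(O(\lambda k\log n))$ that does not depend on $S$. For each member, the set $\Gamma=\{i:|\hat F_1(i)|>\lambda/\sqrt k\}$ has size at most $kM^6/\lambda^2$, so $p|\Gamma|=\tilde O(\lambda k)$. Chernoff's inequality and a union bound give $|\Gamma\cap S|=\tilde O(\lambda k)$ for all members and all $k$. Splitting $\sum_iv_i\hat F_0(i)$ according to membership in $\Gamma$ yields
$$\Big|\int F_0\bar V\Big|\le\|v\|_\infty|\Gamma\cap S|^{1/2}\|F_0\|_2+\frac{\lambda\|v\|_1}{\sqrt k}+\|F_0-F_1\|_v=\tilde O(\sqrt\lambda).\qquad\square$$

**Lemma 4.** *W.h.p. the following holds for $1\le m\le4$. Let $v_1,\dots,v_m\in\mathbb R^S$ have norm $O(1)$, entries at most $\varepsilon$ in modulus, and pairwise overlaps at most $\varepsilon$. If $|V_l|=\tilde O(1)$ on a large set $\Omega$, then $\int_\Omega E_d\prod_lV_l^*=O(n^{-c})$ for every $d$.*

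*Proof:* Sort each vector by magnitude, and cut it into blocks at the ranks $2^i\lceil1/\varepsilon\rceil$, $i\ge0$. A block ending at rank $k$ has entries $O(k^{-1/2})$. Intersect $\Omega$ with the sets $\Omega_u$ of all $O(\log n)$ blocks $u$. This changes the integral by $\tilde O(p)$. Expand the product, and apply Lemma 3 to each term or its conjugate, with the block of largest $k$ in the role of $v$. $\square$

**Lemma 5.** *W.h.p., for all $u_1,u_2,u_3\in\mathbb R^S$,*
$$\int U_1U_2\bar U_3\bar X=\langle u_1,x\rangle\langle u_2,u_3\rangle+\langle u_2,x\rangle\langle u_1,u_3\rangle+O(n^{-c})\|U_1\|_2\|U_2\|_4\|U_3\|_4 .$$
*The $L^2$ norm in the error may be placed on any one of the three factors.*

*Proof:* Normalize $\|u_l\|=1$ and let $\Omega=\bigcap_l\Omega_{u_l}$. By Hölder's inequality and Lemma 1(b), the integral off $\Omega$ is within the stated error. Expand the integral on $\Omega$ over indices $a_1,a_2,a_3,a_4$, with $a_4$ the index of $X$.

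Treat the terms with $a_4\in\{a_1,a_2,a_3\}$ by inclusion–exclusion. The conditions $a_4=a_1$ and $a_4=a_2$ give the two main terms, up to $\tilde O(p)$. The condition $a_4=a_3$, and each multiple coincidence, gives a factor of $L^2$ norm at most $\|x\|_\infty$. These contribute $\tilde O(s^{-1/2})$.

Group the other terms by the equalities among $a_1,a_2,a_3$, and apply (2). A group of two or three equal indices gives a factor whose coefficients have $\ell_1$ norm at most one, so it may be replaced by a single $E_d$. The other factors are restrictions of $u_l$ and $x$ to disjoint color classes. By Hoeffding's inequality, their transforms are $\tilde O(1)$ on $\Omega$ for all but a tiny fraction of colorings. By Lemma 1(a) and Cauchy–Schwarz, each restricted $u_l$ has overlap $\tilde O(\sqrt\Delta)$ with the restricted $x$. Apply Lemma 3 with $v$ the restricted $x$, with $k=|S|$ and $\varepsilon=n^{-\gamma/3}$. $\square$

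## Appendix C: Proof of Theorem 3

Put $C_0=\lceil2/\gamma\rceil$ and $C_1=4C_0$. Given $B\subseteq S$, join $a,b\in S$ whenever $a-b\in B-B$ or $a+b\in B+B$. The *core* of $B$ is the union of the components that meet $B$ or have more than $C_1$ elements. The other components are called *clusters*.

**Lemma 6.** *W.h.p., every $B\subseteq S$ with $|B|=O(n^{\gamma/20})$ satisfies $|S\cap(B+B-B)|\le C_0|B|$, and its core has at most $C_1|B|$ elements.*

*Proof:* In a sequence of distinct indices, call a term *free* unless it equals $a_1+a_2-a_3$ for some earlier terms $a_1,a_2,a_3$. For $\ell\le n^{\gamma/10}$, the expected number of sequences in $S$ of length $\ell$ with fewer than $\ell/C_0$ free terms is at most
$$2^\ell n^{\ell/C_0}\ell^{3\ell}p^\ell\le(2n^{-\gamma/5})^\ell .$$
So w.h.p. there are none.

If the first claim failed, listing $B$ and then other elements of $S\cap(B+B-B)$ would give such a sequence of length $C_0|B|+1$. If the second failed, list $B$, explore the components meeting $B$, and then explore the other components of the core one by one. Among the first $C_1|B|$ terms at most $2|B|+1<4|B|$ are free, which is again impossible. $\square$

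Let $z_{(k)}$ be the $k$th largest magnitude of an entry of $z$, and put $\tau_k^2=\sum_{l>k}z_{(l)}^2$.

**Lemma 7.** *There is a constant $k_0$ such that w.h.p., for all $z\in\mathbb R^S$ and $k_0\le k\le n^{\gamma/20}$,*
$$k^2z_{(k)}^2\lesssim\tau_k^2+k\sigma(z).$$

*Proof:* Let $B$ index the $k$ largest entries, let $K$ be its core, and put
$$R(d)=\sum_{a,b\in K,\ a-b=d}z_az_b .$$
A pair in $S$ with difference in $B-B$ lies in $K$ or in a single cluster. Clusters avoid $B$, so
$$\sum_{d\in(B-B)\setminus\{0\}}|R(d)|\le k\sigma(z)+C_1\tau_k^2 .$$
It suffices to find $\gtrsim k^2$ such differences with $|R(d)|\gtrsim z_{(k)}^2$.

A *relation at* $i\in K$ is a triple in $K\setminus\{i\}$ with $a_1+a_2-a_3=i$. Two distinct elements occur together in at most six relations at $i$. Put $\lambda=1/(4C_0C_1)$ and $m=\lambda^{-3}$, and sample $F\subseteq K$ at rate $\lambda$. An index with $m$ disjoint relations lies in $F+F-F$ with probability at least $1/2$. By Lemma 6, there are at most $2C_0\lambda|K|\le k/2$ such indices. Remove them from $B$, and call the remainder $B'$.

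Call $a$ a *partner* of $i$ if it occurs in at least $\sqrt k$ relations at $i$. For large $k$ we have three facts.

1. Each $i\in B'$ has fewer than $m$ partners. Otherwise we could greedily choose $m$ disjoint relations, one through each of $m$ partners.
2. Each $i\in B'$ has at most $3m\sqrt k$ relations without a partner, since each one meets a maximal disjoint family of relations.
3. Each $a$ is a partner of $O(k^{3/4})$ indices. Indeed, each such index has $\gtrsim\sqrt k$ relations through $a$ that are otherwise disjoint. Sample $F$ at rate $k^{-1/4}$ and add $a$. The index then lies in $F+F-F$ with probability $\gtrsim1$, and Lemma 6 applies.

Let $A_i$ consist of $i$ and its partners. Call a pair $i,j\in B'$ *regular* if $A_i\cap A_j=\emptyset$, every relation at $i$ containing $j$ contains a partner of $i$, and the same holds with $i,j$ exchanged. By the three facts, all but $O(k^{7/4})$ pairs are regular.

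Let $i,j$ be regular, and let $a-b=i-j$ with $a,b\in K$. Either $i\in\{a,b\}$ or $(a,j,b)$ is a relation at $i$. In both cases $\{a,b\}$ meets $A_i$. Likewise it meets $A_j$. So exactly one of $a,b$ lies in $A_i$, and the other lies in $A_j$. Hence $i-j$ has at most $2m$ representations in $K$, and
$$R(i-j)=\sum_{d\in(A_i-i)\cap(A_j-j)}z_{i+d}z_{j+d}+\sum_{d\in(A_i+i)\cap(A_j+j)}z_{d-i}z_{d-j}.$$
The right side is an inner product $\langle\xi_i,\xi_j\rangle$ of vectors on two copies of $\mathbb Z_N$. The vector $\xi_i$ is carried by the set $(A_i-i)\sqcup(A_i+i)$, of size at most $2m$. All these sets contain the zero of the first copy, where $\xi_i$ takes the value $z_i$.

By the sunflower lemma [16], there is a constant $m'$ such that any $m'$ of these sets include $2m+1$ whose pairwise intersections all coincide. Restricted to that intersection, the corresponding vectors are linearly dependent and have norms at least $z_{(k)}$. Their normalized Gram matrix cannot be strictly diagonally dominant. Thus two of them satisfy $|\langle\xi_i,\xi_j\rangle|\ge z_{(k)}^2/(2m)$.

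Averaging over the $m'$-subsets of $B'$ shows that $\gtrsim k^2$ pairs satisfy this inequality. For large $k$ most of them are regular, and these have $\gtrsim k^2$ distinct differences. $\square$

*Proof of Theorem 3:* We may assume $\theta\le\gamma/20$. Put $k_1=\lfloor n^\theta\rfloor$ and $\varepsilon=n^{-\theta/3}$. Lemma 7 gives $z_{(k)}\lesssim1/k$ for $k\le k_1$. Dividing its inequality by $k^2$ and summing over $k_0<k\le k_1$ gives, after enlarging $k_0$,
$$\tau_{k_0}^2\le2\tau_{k_1}^2+\tilde O(\sigma(z)). \tag{5}$$

*Step 1: Splitting $z$.* Let $w_a=|z_a|$. By Lemma 1(b), each of $|W|^2$ and $W^2$ is the sum of a function bounded by $\tilde O(1)$ and a function of $L^1$ norm $\tilde O(p)\le\varepsilon/2$. Hence only $\tilde O(\varepsilon^{-2})$ choices of $d$ and sign have $\sum_aw_aw_{d\pm a}>\varepsilon$. For each choice, put one pair $a,d\pm a\in S$ into a set $B$. Add all $a$ with $w_a>\varepsilon$.

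The core $K$ of $B$ has at most $k_1$ elements. Write $z=u+v$, with $u$ the restriction of $z$ to $K$. Then
$$\|u\|_1\lesssim\log n,\qquad \|v\|_\infty\le\varepsilon,\qquad\|v\|\ge\tau_{k_1}.$$
Write $v=\sum_{\mathcal C}v_{\mathcal C}$ as a sum over clusters. By the choice of $B$, restrictions of $v$ to disjoint unions of clusters have overlap at most $\varepsilon$.

*Step 2: Random signs.* Let $v^\eta=\sum\eta_{\mathcal C}v_{\mathcal C}$, with independent signs $\eta_{\mathcal C}$. We claim that
$$\int_{\Omega_v}|U+V|^4=\mathbb E_\eta\int_{\Omega_v}|U+V^\eta|^4+O(n^{-c}). \tag{6}$$
Expand the left side, and group terms by the equalities among their cluster labels. The patterns with only even multiplicities sum to the expectation. Apply (2) to each other pattern.

A label of multiplicity two gives a factor whose coefficients have $\ell_1$ norm $O(1)$. For multiplicity three the norm is $O(\varepsilon)$. These factors and the factors $U^*$ may therefore be replaced by one $E_d$, at a cost $\tilde O(1)$. If some label has multiplicity one, then Lemma 4 applies to the remaining factors, which are $\tilde O(1)$ on $\Omega_v$ by Hoeffding's inequality. Otherwise the pattern is a single label of multiplicity three, and it contributes $\tilde O(\varepsilon)$. This proves (6).

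Put $D=\sum|V_{\mathcal C}|^2=O(1)$. At each frequency, $|U+V^\eta|^2$ has mean $|U|^2+D$. Its variance is at least
$$2\sum_{\mathcal C\ne\mathcal C'}(\operatorname{Re}V_{\mathcal C}\bar V_{\mathcal C'})^2\ge D^2-2\sum|V_{\mathcal C}|^4\ge D^2-O(\varepsilon^2).$$
Now $\int(|U|^2+D)=\|z\|^2$ and $\int D=\|v\|^2$, and both integrands are $\tilde O(1)$. By (6) and Jensen's inequality,
$$\sigma(z)^2\ge\int|Z|^4-\|z\|^4\ge\|v\|^4-O(n^{-c}).$$
Together with (5), this gives $\tau_{k_0}\le n^{-c}$.

*Step 3: Boundedly many entries.* Keep the $k_0$ largest entries of $z$. The cyclic autocorrelation of the result is within $O(n^{-c})$ of $e_0$ at each lag. We rectify its support as in [17]. By Dirichlet's theorem, multiplication by some integer between $1$ and $8^{k_0}$ maps the support into $[-N/8,N/8]$ modulo $N$. Since $N$ is prime, the resulting integers have exactly the same coincidences among their differences as the original indices.

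There are finitely many patterns of coincidences. For each pattern, the squared distance of the autocorrelation from $e_0$ is a polynomial in the $k_0$ entries. It vanishes only at signed unit spikes, because the two outermost nonzero entries give a uniquely represented lag. By the Łojasiewicz inequality [18], on a compact ball the distance to the zero set of a polynomial is at most a constant times a positive power of its modulus. This proves the theorem. $\square$

## Appendix D: Proof of Theorems 1 and 2(a)

Let $\nu_j$ be the number of unordered pairs of distinct elements of $\{0,\dots,n-1\}$ with sum $2j$ modulo $N$.

**Proposition 1.** *W.h.p. every spurious second-order point $z$ is within $n^{-c}$ of some $\pm e_j$ with $\nu_j\le n^{1-c}$, and satisfies $\langle z,x\rangle=\tilde O(\sqrt\Delta)$. Such a point can exist only if $s>n^{1/2+c}$.*

If $N\le(2-\gamma)n$, then $2\nu_j+1\ge2n-N\ge\gamma n$ for every $j$, and Theorem 1 follows. If $N\ge2n-1$, then $\nu_j=\min(j,n-1-j)$, and Theorem 2(a) follows. It remains to prove the proposition.

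*Step 1: Reduction to spikes.* Let $z$ be a second-order point, and put $T=\|z\|^2$ and $\rho=\langle z,x\rangle$. Testing the gradient against $z$ and $x$ gives
$$\int|Z|^4=\int|X|^2|Z|^2=T+\rho^2+z^T\Xi z,\qquad\int|Z|^2Z\bar X=2\rho+\langle z,q\rangle. \tag{7}$$
In particular, $\|Z\|_4\le\|X\|_4=O(1)$. From (1), (3) and (7),
$$\begin{aligned}\sigma(z)^2&=1-T+\rho^2+z^T\Xi z,\\ \mathcal H_z(x,x)&=2(T-1)+4\rho^2+z^T(2\Xi+\Theta)z+\tilde O(\Delta),\\ \mathcal H_z(x,z)&=4\rho+2\langle z,q\rangle,\qquad\mathcal H_z(z,z)=2\int|Z|^4.\end{aligned} \tag{8}$$
Apply Lemma 5 to (7), and use $\mathcal H_z(x,x)\mathcal H_z(z,z)\ge\mathcal H_z(x,z)^2$. For some $\delta=n^{-c}$ we obtain
$$|\rho(T-1)|\le\delta,\qquad(T-1+2\rho^2)(T+\rho^2)\ge4\rho^2-\delta .$$

Suppose that $|\rho|\ge\delta^{1/4}$. Then $T=1+O(\delta^{3/4})$ and $1-\rho^2\lesssim\delta^{1/4}$, so $z$ is within $n^{-c}$ of $\pm x$. By (3), $\mathcal H_x=I+3xx^T+\Xi+\Theta$. Lemma 2 shows that $f$ is strictly convex in that ball, so $z=\pm x$.

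Otherwise $\mathcal H_z(x,x)\ge0$ gives $T\ge1-n^{-c}$, and (8) gives $\sigma(z)\le n^{-c}$. Theorem 3 now applies. Change the sign of $z$ if needed, and translate the indices so that $j=0$. For a fixed $r=n^{-c}\ge\Delta^{1/4}$ we have $\|z-e_0\|\le r$ and $\sigma(z)\le r$.

Since $\mathcal H_z(z,z)=2+o(1)$, the same determinant inequality, with $T$ eliminated by (8), gives
$$7\rho^2-\tilde O(\Delta)\le\mathcal H_z(x,x)=6\rho^2-2\sigma(z)^2+z^T(4\Xi+\Theta)z+\tilde O(\Delta). \tag{9}$$

*Step 2: A small net.* For $\varsigma=2^l\sqrt\Delta\le2r$ with $l\ge0$, let
$$\mathcal U=\{z\in\mathbb R^S:\|z-e_0\|\le r,\ \sigma(z)\le\varsigma\}.$$
Put $S_0=S\cap(-S)$, so that $|S_0|=\tilde O(s\Delta)$. For $z,z'\in\mathcal U$, let $h=z-z'$ and $w=z+z'-2e_0$. Then
$$|Z|^2-|Z'|^2=2\operatorname{Re}H+\operatorname{Re}(H\bar W). \tag{10}$$
Using this on $\Omega_w$, and Lemma 1(b) off it, gives $\|\operatorname{Re}H\|_2\le\varsigma+o(\|h\|)$. For $i\in S\setminus S_0$, the $i$th coefficient of $\operatorname{Re}H$ is $h_i/2$. Therefore $\|h\|\lesssim\varsigma+\|h_{S_0}\|$.

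Discretizing the coordinates in $S_0$ gives an $O(\varsigma)$-net of $\mathcal U$ of size $\exp(\tilde O(s\Delta))$. It depends only on $S$, so we may take union bounds over it, and over $j$ and $\varsigma$, with respect to the signs of $x$.

For a net point $z'$, (3) gives
$$z'^T(4\Xi+\Theta)z'\le4\int|Z'|^2(|X|^2-1)+\int Z'^2\bar X^2 .$$
The first integral has mean zero. The second has mean $\sum_{a,b}z'_az'_bx^2_{(a+b)/2}$, which is $\tilde O(\Delta)$ by the row sum bound in the proof of Lemma 1(c).

Restrict both integrals to $\{|Z'|^2\le M\}$. For $M\ge2$, the integral of $|Z'|^2$ off this set is at most $4\varsigma^2/M$. A suitable $M=\tilde O(1)$ therefore changes the right side and its mean by $o(\varsigma^2)$. By Lemma 1(a), the restricted integrals are quadratic forms in the signs with operator norm $\tilde O(1/s)$ and squared Frobenius norm $\tilde O(\Delta/s)$. Hanson–Wright with $\ell=\tilde O(s\Delta)$ gives, for all net points,
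$$z'^T(4\Xi+\Theta)z'\le\tilde O(\Delta)+o(\varsigma^2).$$

Return to the second-order point $z$. Choose the least $\varsigma\ge\sigma(z)$ and a nearest net point $z'$, and write $z=z'+h$. By (9) and Lemma 1(c),
$$\rho^2+2\sigma(z)^2\le\tilde O(\Delta+\varsigma\sqrt\Delta)+o(\varsigma^2).$$
Either $\varsigma=\sqrt\Delta$ or $\sigma(z)\ge\varsigma/2$. In both cases
$$\varsigma,\ |\rho|,\ \|h\|=\tilde O(\sqrt\Delta),\qquad\mathcal H_z(x,x)=\tilde O(\Delta). \tag{11}$$

We also record a consequence of Hoeffding's inequality. For any family of $\exp(\tilde O(s\Delta))$ functions determined by $S$, w.h.p. every member satisfies
$$\int F\bar X=\tilde O(\sqrt\Delta)\|F\|_2. \tag{12}$$

*Step 3: The sparsity is large.* By (7) and Lemma 1,
$$\int(|Z|^2-1)Z\bar X=\rho+\langle z,q\rangle=\rho+\tilde O(r\sqrt\Delta).$$
Replacing the factor $Z$ by $1$ costs $\tilde O(r\sqrt\Delta)$. By (10) and (12), the left side is thus
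$$\langle h,x\rangle+\sum_{i\in S_0}h_ix_{-i}+\tilde O(r\sqrt\Delta)=\langle h,x\rangle+\tilde O(r\sqrt\Delta).$$
Hence $\langle z',x\rangle=\tilde O(r\sqrt\Delta)$. But (12) with $F=Z'-1$ gives $\langle z',x\rangle=x_0+\tilde O(r\sqrt\Delta)$. It follows that $s^{-1/2}=\tilde O(r\sqrt\Delta)$. Therefore $np^2=s\Delta-1\ge n^c$, and $s>n^{1/2+c}$.

*Step 4: There are few reflected pairs.* Let $m$ be the number of pairs $\{i,-i\}\subseteq S_0$ on which $x$ has opposite signs. For each center $j$ this is binomial with parameters $\nu_j$ and $p^2/2$. So w.h.p. $m\ge p^2\nu_j/4-\log^2n$.

If $m>0$, let $y_i=\operatorname{sgn}(x_i)/\sqrt{2m}$ on these pairs, and zero elsewhere. Then $Y$ is purely imaginary, $\|Y\|_\infty=\tilde O(1)$ by Hoeffding's inequality, and
$$\sqrt{m/s}\lesssim\langle x,y\rangle=\tilde O(\sqrt\Delta).$$
Since $\operatorname{Re}Y=0$,
$$\mathcal H_z(y,y)=\int(|Z|^2-1)|Y|^2-\langle x,y\rangle^2-y^T\Xi y+2\int\big(\operatorname{Re}[(\bar Z-1)Y]\big)^2=O(n^{-c}).$$

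We evaluate $\mathcal H_z(x,y)$ in three stages. First, by (3) and Lemma 1(d),
$$\mathcal H_{e_0}(x,y)=-\langle x,y\rangle-\langle q,y\rangle=-\langle x,y\rangle+\tilde O(\Delta).$$
Second,
$$(\mathcal H_{z'}-\mathcal H_{e_0})(x,y)=\int\big[2(|Z'|^2-1)Y+(Z'^2-1)\bar Y\big]\bar X .$$
There are at most $3^{|S_0|}$ possible vectors $y$, so (12) applies. Because $|Z'^2-1|\lesssim|Z'-1|+\big||Z'|^2-1\big|$, this term is $\tilde O(r\sqrt\Delta)$. Third, with $v=z+z'$,
$$(\mathcal H_z-\mathcal H_{z'})(x,y)=\int(H\bar VY+\bar HVY+HV\bar Y)\bar X .$$
Each of $\langle v,x\rangle$, $\langle v,y\rangle$ and $\langle x,y\rangle$ is $O(r)$. Lemma 5 therefore bounds this term by $O(n^{-c})\|h\|$.

Altogether $\mathcal H_z(x,y)=-\langle x,y\rangle+O(n^{-c}\sqrt\Delta)$. On the other hand, (11) and $\mathcal H_z\succeq0$ give
$$\mathcal H_z(x,y)^2\le\mathcal H_z(x,x)\mathcal H_z(y,y)\le n^{-c}\Delta .$$
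Thus $m\le n^{-c}s\Delta$, and this also holds if $m=0$. By Step 3, $s\Delta\le2np^2$ and $np^2\ge n^c$. Hence $\nu_j\le n^{1-c}$. $\square$

## Appendix E: Proof of Theorem 2(b) and (c)

By Proposition 1 we may assume $s\ge n^{1/2+c}$. Then $\Delta\le2p$ and $s^{-1/2}\le n^{-c}\sqrt p$. By symmetry it suffices to treat $j=\min S$, which is $o(n)$ w.h.p. Translate it to zero. Since $N>4n$, all index equations below hold over the integers, and $\Pi\bar V=v_0e_0$ for $v\in\mathbb R^S$.

Put $g=\Xi e_0+x_0^2e_0$. Then $g_0=0$, and
$$g_i=\sum_{a_1-a_2=i,\ a_2\ne0}x_{a_1}x_{a_2}\qquad(i\in S\setminus\{0\}). \tag{13}$$

**Lemma 8.** *W.h.p. the following hold.*

*(a) $\|G\|_\infty=\tilde O(\sqrt p)$ and $\|Q\|_\infty=\tilde O(1)$.*

*(b) The integrals of the following functions are $\tilde O(n^{-1/2})$:*
$$G\bar X,\quad G\bar X^2,\quad G^2\bar X,\quad|G|^2\bar X,\quad G\bar Q,\quad G^2\bar Q,\quad|G|^2\bar Q,\quad|X|^2G\bar Q .$$

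*(c) If $s\ge n^{3/4}$, then $\|g\|^2\sim p/2$ and $\|q\|^2\sim4p/3$.*

*Proof:* Condition on $S$ and the magnitudes. By (4) and (13), each quantity is a sum of monomials $x_{a_1}\cdots x_{a_m}$ with bounded coefficients and bounded $m$. A term of its second moment survives only if its $2m$ index slots can be matched in equal pairs. Each matching leaves $m$ variables in $S$, and each assignment has weight $O(s^{-m})$.

(a) This count gives $\mathbb E|Q(\omega)|^2=O(1)$. By Lemma 1(a), only $\tilde O(s^2p)$ pairs in $S$ have $a_1-a_2\in S\setminus\{0\}$. So $\mathbb E|G(\omega)|^2=\tilde O(p)$. Apply hypercontractivity.

(b) Each integral imposes an equation $\sum\pm a_l=0$ whose signs have nonzero sum. The equation therefore stays nontrivial under every matching. A factor $G$ also imposes $a_1>a_2>0$ and $a_1-a_2\in S$.

If the equation involves a variable other than $a_1,a_2$, then it determines that variable, and there are $\tilde O(s^2p\cdot s^{m-3})$ assignments. Otherwise its two coefficients have modulus at most two, so it can hold only if $a_1=2a_2$. Lemma 1(a) then allows $\tilde O(sp\cdot s^{m-2})$ assignments. In both cases the second moment is $\tilde O(p/s)=\tilde O(1/n)$.

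(c) A matching that contributes to the variance pairs some slot of the first copy with a slot of the second. The equation of the first copy determines that variable. So both variances are $O(1/s)=o(p^2)$.

Up to $O(1/s)$, the conditional means are
$$\sum_{i\in S\setminus\{0\}}\ \sum_{\substack{a_1-a_2=i\\a_2\ne0}}x_{a_1}^2x_{a_2}^2\qquad\text{and}\qquad2\sum_{i\in S}\ \sum_{\substack{a_1+a_2-a_3=i\\a_1,a_2,a_3\text{ distinct}}}x_{a_1}^2x_{a_2}^2x_{a_3}^2 .$$
Replace $x_a^2$ by $1_S(a)\alpha_a^2/s$, which has mean $1/n$. In an interval of length $(1-o(1))n$, the two equations have $\sim n^2/2$ and $\sim2n^3/3$ solutions. The expectations are therefore $\sim p/2$ and $\sim4p/3$. Counting pairs of solutions with a common index gives relative variances $O(s^{-1}+n^{-2}p^{-3}+n^{-3}p^{-4})=o(1)$. $\square$

*Step 1: Reduction to one variable.* For $|\beta|=\tilde O(\sqrt p)$, set $w=g+\beta x$ and $z^\circ=e_0+w$. Then $\|W\|_\infty=\tilde O(\sqrt p)$. By (1) and (3),
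$$\nabla f(z)=\Pi[(|Z|^2-1)Z]-\langle z,x\rangle x-\Xi z, \tag{14}$$
and hence
$$\begin{aligned}\nabla f(z^\circ)={}&-(x_0+\langle g,x\rangle)x+(\beta x_0+x_0^2)e_0\\&+\Pi(W^2+2|W|^2+|W|^2W)-\Xi w.\end{aligned} \tag{15}$$
The component of this vector orthogonal to $x$ has norm $\tilde O(p)$.

We have $\mathcal H_{e_0}=I+e_0e_0^T-xx^T-\Xi$. By Lemma 2, $\mathcal H_z\succeq\frac12I$ on $x^\perp$ throughout the ball $\|z-e_0\|\le r$. So $f$ has a unique minimizer $z(\beta)$ on the intersection of this ball with $z^\circ+x^\perp$, and
$$h=z(\beta)-z^\circ\quad\text{satisfies}\quad\|h\|=\tilde O(p).$$
The minimizer is interior. By the implicit function theorem, $\phi(\beta)=f(z(\beta))$ is analytic, and $\nabla f(z(\beta))=\phi'(\beta)x$.

We also need a bound on $\int|H|^3$. By (3),
$$4f(z)=\sigma(z)^2-2\langle z,x\rangle^2-2z^T\Xi z+\sigma(x)^2. \tag{16}$$
Comparing $z(\beta)$ with $z^\circ$ gives $\sigma(z(\beta))=\tilde O(\sqrt p)$. Since $|Z^\circ|\le2$, we have $|H|^2\lesssim|H|+\big||Z^\circ+H|^2-1\big|$ pointwise. Thus $\|H\|_4^2=\tilde O(\sqrt p)$. Splitting at $\Omega_h$ gives
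$$\int|H|^3=\tilde O\big(\|h\|^3+\sqrt p\,\|h\|\|H\|_4^2\big)=\tilde O(p^2). \tag{17}$$

*Step 2: A test direction.* Write $A\approx B$ if $|A-B|\le n^{-c}(p^{3/2}+s^{-1/2})$. Errors $\tilde O(p^2)$ and $\tilde O(n^{-1/2})$ are of this size.

Let $u=g+\beta'x$ with $|\beta'|=\tilde O(\sqrt p)$. Apply Lemma 5 to $u$, $e_0$ and an arbitrary unit vector, with the $L^2$ norm on the unit vector. In Euclidean norm this gives
$$\Pi(UX+U\bar X+\bar UX)=2\beta'e_0+O(n^{-c}\sqrt p). \tag{18}$$
Choose $y=x+q-2\beta e_0$. Then $\|Y\|_\infty=\tilde O(1)$ and $\langle x,y\rangle=1+\tilde O(n^{-1/2})$. Differentiating (14) gives
$$\mathcal H_{z^\circ}y=\big(y-\langle x,y\rangle x-\Xi y\big)+y_0e_0+2\Pi(WX+W\bar X+\bar WX)+\tilde O(p).$$
Up to $O(n^{-c}\sqrt p)$, the three terms are $-2\beta e_0$, $-2\beta e_0$ and $4\beta e_0$. So $\|\mathcal H_{z^\circ}y\|\le n^{-c}\sqrt p$. Taylor expansion of the cubic map $\nabla f$, together with (17), now gives
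$$\phi'(\beta)\langle x,y\rangle=\langle\nabla f(z^\circ),y\rangle+\mathcal H_{z^\circ}(h,y)+\tilde O(p^2)\approx\langle\nabla f(z^\circ),y\rangle .$$

*Step 3: The reduced derivative.* Pair (15) with $y$. Its first line contributes $\approx-x_0$. For the second line, use
$$W^2+2|W|^2=G^2+2|G|^2+2\beta(UX+U\bar X+\bar UX),\qquad u=g+\tfrac12\beta x,$$
and the identities $\int G|X|^2=\|g\|^2+x_0\langle g,x\rangle$ and $\int X|X|^2=2x_0+q_0$, which follow from (3). Lemmas 1(d), 5 and 8(b), together with (18), give
$$\begin{aligned}\int(W^2+2|W|^2)\bar X&\approx4\beta\|g\|^2,\\ \int(W^2+2|W|^2)(\bar Q-2\beta)&\approx-4\beta(\|g\|^2+\beta^2),\\ \int|W|^2W\bar Y&\approx2\beta(\|g\|^2+\beta^2),\\ -\langle w,\Xi y\rangle&\approx-\beta\|q\|^2+2\beta\|g\|^2 .\end{aligned}$$
In the last line, $\langle g,\Xi q\rangle\approx0$ by (3) and Lemma 8(b). Adding the terms yields, uniformly in $\beta$,
$$\phi'(\beta)\approx-x_0+\big(4\|g\|^2-\|q\|^2\big)\beta-2\beta^3. \tag{19}$$

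*Step 4: Proof of (b).* By Lemma 8(c), the coefficient of $\beta$ in (19) is $\sim2p/3$. Hence
$$\phi'(\pm\sqrt p/3)=-x_0\pm\tfrac4{27}p^{3/2}+o(p^{3/2}).$$
The assumption on $s$ says that $\frac4{27}p^{3/2}\ge(1+\gamma)^2\alpha_+/\sqrt s$. So $\phi'(-\sqrt p/3)<0<\phi'(\sqrt p/3)$, and $\phi$ has a local minimum at some $|\beta|<\sqrt p/3$. It is strict because $\phi$ is analytic and not constant. Since $z(\beta)$ is the unique minimizer on its slice, it is a strict local minimizer of $f$. Its value is $\frac14+o(1)$ by (16).

The Jacobian of the measurements maps $v$ to $2\operatorname{Re}(\bar ZV)$. Restricting to $\Omega_{z-e_0}$ and using Lemma 1(b),
$$\int(\operatorname{Re}\bar ZV)^2\ge\int(\operatorname{Re}V)^2-o(\|v\|^2)\ge\big(\tfrac12-o(1)\big)\|v\|^2 .$$
So it has full column rank.

*Step 5: Proof of (c).* Let $z$ be a second-order point within $1/2$ of $e_0$. It is spurious, so Appendix D gives $\|z-e_0\|\le r$ and $\langle z,x\rangle=\tilde O(\sqrt p)$. By strict convexity on slices, $z=z(\beta)$ for some $|\beta|=\tilde O(\sqrt p)$ with $\phi'(\beta)=0$. Lemma 1(c) gives $\|g\|^2+\|q\|^2=\tilde O(p)$. Thus (19) forces $s^{-1/2}=\tilde O(p^{3/2})$, which is impossible for $s\le n^{3/4-\gamma}$. $\square$
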